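# Teaching the Advisor: What a Patient Receiver Can Extract from Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cheap talk between a tabular Q-learning sender and a patient receiver. The receiver knows the game and the algorithm's parameters, but never observes states, payoffs or Q-values. In a finite game, with vanishing step sizes and small exploration and temperature, she can approximate every mapping from states to actions, incentive compatible or not. The game must satisfy two conditions: no state leaves the sender indifferent among all actions, and no two equally likely states have sender payoffs that differ by a constant. When the algorithm's discount factor is zero, these conditions are also necessary. This proves a conjecture of Calvano, Possnig and Tolvanen (2026), up to an error that vanishes with exploration and temperature. In their quadratic model, where actions are unrestricted, one patient receiver with an arbitrarily small share of the decisions suffices for almost full revelation at any bias. Exp3 behaves differently. With distinct, nontrivial preferences across states and a large vocabulary, the mappings that can be approximated are exactly those whose sender payoffs agree, state by state, with those of an incentive-compatible mapping.

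## 1 Introduction

Consider a decision maker who takes advice from a learning algorithm. The algorithm sees information that she does not, and it favors the messages that have paid off for its owner in the past. Since those payoffs come from her decisions, she also supplies the algorithm's training data.

*Can she train it to reveal what it knows? Does she need to check its reports, or to be its only user? And which incentive constraints survive?*

Calvano, Possnig and Tolvanen (2026), henceforth CPT, place a Q-learning sender in the model of Crawford and Sobel (1982). Their leading example is a rental platform that suggests prices to hosts. Their receivers are myopic, on the grounds that one host among many can hardly influence the algorithm. They leave open the case of a receiver who tries to teach, and conjecture that a patient one can obtain her preferred policy, at least if the algorithm puts positive weight on continuation values.

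Our main result answers the question for general finite games. Assume that no state makes the sender indifferent among all actions, and that no two equally likely states give it the same payoffs up to a constant. Then, with vanishing step sizes and small exploration and temperature, **every rule that assigns lotteries over actions to states can be approximately implemented** (Theorem 1). The receiver fixes in advance how she will answer each message in each period, and uses no feedback. The result covers senders who want the same action in every state, provided the states differ in probability. It also covers zero-sum games. Continuation values are not needed, and in their absence the two conditions are necessary.

The underlying force is a difference in speed. A Q-learner quickly notices that the message it uses has become worse. It notices that another message has become better only by exploring. A short lesson that makes lying look unattractive therefore lasts a long time. The difficulty is to give that lesson without knowing who receives it: a punishment meant for one state reaches all the others, and may be a reward for them. We show how to assign messages to unobserved states, and then how to discourage one state at a time.

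Our second result concerns the argument for myopia. In CPT's quadratic model, let a patient receiver take any positive share of the decisions, and let all others best-respond myopically. For the same class of Q-learners, she alone can bring about almost full revelation at any bias (Theorem 2). She does so with rare but large actions, whose average cost vanishes with exploration and temperature.

Finally, the choice of algorithm matters. If the sender runs Exp3 in each state, its payoffs must be those of some incentive-compatible rule. With distinct, nontrivial preferences and enough messages, this is the only restriction (Theorem 3). Under the respective assumptions, we obtain the following comparison.

| Sender | Rules the receiver can approximate |
|---|---|
| Best-responds in every period | Incentive-compatible rules |
| Exp3 | Rules with the sender payoffs of an incentive-compatible rule |
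| Q-learning | All rules |

## 2 Related Literature

We take the learning model and the question from CPT, but use none of their results. Condorelli and Furlan (2023) simulate cheap talk between two learners. With a rational sender, commitment and repetition enlarge the set of outcomes, but truth-telling constraints remain (Goltsman et al., 2009; Renault, Solan and Vieille, 2013).

Braverman et al. (2018) show that a seller can extract almost the entire surplus from a mean-based buyer, such as one using Exp3. She makes an option attractive and then exploits its record. Theorem 3 uses this idea and identifies its reach in general finite screening problems. Deng, Schneider and Sivan (2019) reduce optimal play against mean-based learners to a control problem, and Mansour et al. (2022) study which regret guarantees protect a privately informed learner. Our explicit characterization is possible because messages are costless and may be duplicated.

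Closest to Theorem 1 is work on manipulating value-based learners. Arslantas, Yuceel and Sayin (2024) formulate play against Q-learners as a dynamic program for an opponent who can track their Q-values. In reward poisoning, the attacker sees the learner's state and edits its reward (Zhang et al., 2020). Xu, Kumar and Abernethy (2021) attack bandit algorithms without observing them, by first depressing all arms and then rewarding one. Our lessons use the same two steps. In their setting, however, there is no private state. Our receiver must induce a different message in each hidden state, through actions that affect all states at once.

That a value-based learner is slow to revisit a disappointing option is well known (Sarin and Vahid, 1999; Denrell and March, 2001). Uneven updating is also central to accounts of algorithmic collusion (Asker, Fershtman and Pakes, 2022; Banchio and Mantegazza, 2022), and the latter paper uses continuous-time approximations related to ours. Hardt et al. (2023) show that small groups of users can steer supervised learning. Theorem 2 has a similar message for strategic advice.

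## 3 The Model

There is a set $X$ of $K\ge2$ states with a full-support prior $p$, and a finite message set $M\supseteq X$. The action set $A$ is finite and has at least two elements. The sender's payoff is $u(x,a)$, extended linearly to lotteries. The receiver's payoff is arbitrary.

A *rule* is a map $f:X\to\Delta(A)$, and a *menu* is a map $y:M\to\Delta(A)$. For rules, $\|f-f'\|$ is the largest total variation distance between $f(x)$ and $f'(x)$. For vectors and tables, $\|\cdot\|$ is the maximum norm. Inequalities between vectors hold in every coordinate, and a scalar added to a vector is added to every coordinate.

The *quadratic model* of CPT has $X=M=\{0,\frac1{K-1},\dots,1\}$, a uniform prior and actions in $\mathbb R$. The sender earns $-(a-x-b)^2$ and the receiver earns $-(a-x)^2$. Our results on implementing rules apply to it by restricting the receiver to a finite set of actions.

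### 3.1 Algorithmic Cheap Talk

States $x_t$ are drawn independently from $p$. In period $t$ the sender sees $x_t$ and sends $m_t$, and the receiver chooses $a_t$. The sender then observes $u_t=u(x_t,a_t)+\eta_t$. The shocks $\eta_t$ are i.i.d. with mean zero and finite variance, and independent of all other draws.

Starting from an arbitrary table $Q_0$, the sender updates only the entry it has used:

$$
Q_{t+1}(x_t,m_t)=(1-\alpha_t)Q_t(x_t,m_t)+\alpha_t\Big[u_t+\beta\max_{m}Q_t(x_{t+1},m)\Big]. \tag{1}
$$

In state $x$ it sends $m$ with probability

$$
\mu_t(x,m)=(1-\varepsilon_t)\frac{\exp(Q_t(x,m)/\tau_t)}{\sum_{m'}\exp(Q_t(x,m')/\tau_t)}+\frac{\varepsilon_t}{|M|}. \tag{2}
$$

**Assumption Q.** The discount factor satisfies $\beta\in[0,1)$. The sequences $\alpha_t\in(0,1]$, $\varepsilon_t\in(0,1)$ and $\tau_t>0$ are deterministic, with

$$
\sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty,\qquad \varepsilon_t\to\varepsilon>0,\qquad \tau_t\to\tau>0.
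$$

We call $\varepsilon$ the exploration rate and $\tau$ the temperature, and impose no relation between them. Step sizes are indexed by periods, as in CPT's main text. We do not treat the indexing by visit counts in their appendix, or the constant step size in their simulations.

A *schedule* is a sequence of menus $(y_t)$, drawn before play and independently of everything else. A receiver who follows it draws $a_t$ from $y_t(m_t)$. Let $f_t(x)$ be the law of $a_t$ given $x_t=x$.

**Definition 1.** A rule $f$ is *teachable* if for every $\delta>0$ the following holds for all sufficiently small $\varepsilon,\tau>0$. For any parameter sequences that satisfy Assumption Q with these limits, some schedule gives $\limsup_t\|f_t-f\|\le\delta$ from every $Q_0$.

## 4 Preliminary results

We first reduce teaching to a deterministic control problem. Write

$$
V_x(Q)=\max_mQ(x,m),\qquad W(Q)=\sum_xp_xV_x(Q),\qquad h_x(v)=v_x-\beta\sum_zp_zv_z .
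$$

Thus $h_x(v)$ is the reward in state $x$ that sustains the value vector $v\in\mathbb R^X$. The map $h$ is a linear bijection.

A *response* is a way of answering messages, with mean sender rewards $r(x,m)$. For a menu $y$, these are $r(x,m)=u(x,y(m))$. For use in Section 6, we also allow $r(x,m)$ to be a locally Lipschitz function of the current table, exploration rate and temperature, with values in a fixed closed interval $I(x,m)$. For a menu, this interval is a point. Let $U$ bound these intervals and the sender's payoffs from all actions used.

A *lesson* is a finite sequence of responses, each with a duration. To *repeat* a lesson of total length $P$, draw $s_0$ uniformly from $[0,P)$. In period $t$, use the response prescribed at time $s_t=s_0+\sum_{i<t}\alpha_i$, taken modulo $P$. Repeating a lesson made of menus is a schedule.

The *mean paths* of a lesson are the solutions of

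$$
\dot Q(x,m)=p_x\,\mu(x,m)\,\big[r(x,m)+\beta W(Q)-Q(x,m)\big], \tag{3}
$$

where $\mu$ is given by (2) at $(Q,\varepsilon,\tau)$.

Its *greedy paths* are the Lipschitz functions that satisfy (3) almost everywhere after two changes. The vector $\mu(x,\cdot)$ is replaced by any measurable probability vector $\lambda_s(x,\cdot)$ supported on the maximizers of row $x$. The reward $r(x,m)$ is replaced by any measurable selection from $I(x,m)$. On a greedy path, an entry is constant while it is below its row maximum.

Put $\Lambda=2+2U/(1-\beta)$ and $\mathcal Q=\{Q:\|Q\|\le\Lambda/2\}$. Paths of both kinds that start in $\mathcal Q$ stay there, and on $\mathcal Q$ the bracket in (3) is at most $\Lambda$ in absolute value. For $F,v\in\mathbb R^X$, let

$$
S(F,v)=\{Q\in\mathcal Q:\ Q(x,x)\ge v_x\ \text{ and }\ Q(x,m)\le F_x\ \text{ for all }x\text{ and }m\ne x\}.
$$

We call $F$ the *ceiling* on the value of lying. If $v>F$, the truthful message is the unique maximizer of every row.

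**Proposition 1.** *Fix $v\in\mathbb R^X$, $\kappa>0$, a compact set $B_0\subseteq\mathcal Q$, and a response called the target. Suppose that:*

1. *under the target, $r(x,x)\ge h_x(v)$ for all $x$;*
2. *for all small $\varepsilon,\tau$, some lesson, which may depend on them, takes every mean path from $\mathcal Q$ into $B_0$;*
3. *for each of the sets $B_0$ and $S(v-\kappa,v)$, some lesson takes every greedy path from that set into $S(v-3\kappa,v+\kappa)$.*

*Let $\zeta=\varepsilon+e^{-\kappa/\tau}$. There is a constant $C$ such that, for all small $\varepsilon,\tau$, repeating a suitable lesson gives*

$$
\liminf_{t\to\infty}\ \mathbb P\big(\text{the target is used in period }t\text{ and }\mu_t(x,x)\ge1-C\zeta\text{ for all }x\big)\ \ge\ 1-C\zeta
$$

*under Assumption Q and from every $Q_0$.*

The lessons in condition 3 have a length that does not depend on $\varepsilon$ or $\tau$, while their effect lasts for a time of order $1/\zeta$. The lesson in condition 2 may be slow, because it can be used as rarely as we like. All proofs are in the appendix.

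## 5 A Patient Receiver

Two features of a game can defeat a receiver who has no feedback.

**Definition 2.** A state $x$ is *indifferent* if $u(x,\cdot)$ is constant. Two states $x\neq x'$ are *twins* if $p_x=p_{x'}$ and $u(x,\cdot)-u(x',\cdot)$ is constant.

Our main result is that there is no other obstacle.

**Theorem 1.**

1. *If the game has no indifferent state and no twins, then every rule is teachable, for every $\beta\in[0,1)$.*
2. *Suppose in addition that $\min_au(x,a)<u(x,f(x))<\max_au(x,a)$ for all $x$. Then there are $C,\kappa>0$, depending only on the game, $\beta$ and $f$, such that under Assumption Q and for all small $\varepsilon,\tau$, some schedule gives*
$$
\limsup_{t\to\infty}\|f_t-f\|\le C\big(\varepsilon+e^{-\kappa/\tau}\big)\quad\text{from every }Q_0.
$$
3. *If $\beta=0$ and the game has an indifferent state or twins, then some rule is not teachable.*

The order $\varepsilon$ in part 2 cannot be improved. Under any schedule, uniform exploration gives all the laws $f_t(x)$ a common component of mass $\varepsilon_t$. The limiting error is therefore at least $\varepsilon/2$ whenever $f$ assigns disjoint supports to two states.

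Take $f$ to be the receiver's full-information rule. Under the conditions of part 1, her discounted average payoff approaches the first best as she becomes patient and then $\varepsilon,\tau\to0$. The quadratic model has no indifferent states, and it has no twins because $u(x,a)-u(x',a)$ has slope $2(x-x')$ in $a$. This gives CPT's conjecture at every bias, including in their baseline case $\beta=0$.

*How does the receiver attach messages to states she cannot see?* She first makes all messages nearly equivalent, so that the Q-values in each row differ by amounts of order $\tau$. She then improves one neglected message. The time a state needs to discover it depends on how often that state occurs and on how much it has at stake. Unless two states are twins, their discovery times can be made different. She stops after the first state has switched, and offers another message to the next.

*How does she make the target rule acceptable?* She must lower the ceiling until truth-telling under $f$ looks better than lying. To lower it in state $x$, she brings the truthful value in that state close to the ceiling and gives the other states a wide margin. She then briefly answers every message with the action that is worst in state $x$. The sender in that state tries its alternatives and marks them down. The other states lose part of their margin but do not switch. A brief reward for message $x$ then restores truth-telling. This step needs no action that is bad in all states, and finitely many repetitions move the ceiling anywhere in the interior of the feasible set of values.

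## 6 Many Receivers

Return to the quadratic model. In each period, independently, the decision is taken by one patient receiver with probability $\theta>0$. Otherwise it is taken by a myopic receiver who, as in CPT, knows the current policy and answers $m$ with the posterior mean

$$
\frac{\sum_xx\,\mu_t(x,m)}{\sum_x\mu_t(x,m)}. \tag{4}
$$

**Theorem 2.** *Fix $K\ge2$, $b\in\mathbb R$, $\beta\in[0,1)$ and $\theta\in(0,1]$. There is a constant $C$ such that, under Assumption Q and for all small $\varepsilon,\tau$, the patient receiver has a strategy for which*

$$
\limsup_{t\to\infty}\mathbb E\big[(a_t-x_t)^2\big]\le C\big(\varepsilon+e^{-1/\tau}\big)\quad\text{from every }Q_0.
$$

*The limiting probability that she departs from (4) obeys the same bound. Her actions lie in a bounded set that does not depend on $\varepsilon$ or $\tau$.*

The expectation includes her own periods, and hence the cost of teaching. Every receiver approaches the first best, and the sender's payoff approaches $-b^2$.

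Her lessons use high-variance lotteries that favor truth-telling strongly enough to outweigh anything the myopic receivers do. She offers first a harsh version and then a milder one. This leaves each state with a low estimate of every lie. When she returns to (4), truth-telling pays more than those estimates, and the sender has no reason to look elsewhere. The required actions grow as $\theta$ falls, so the result does rely on the unrestricted action space of the quadratic model.

## 7 Choice of algorithm and robustness

CPT remark that Q-learning in their setting corresponds to contextual Exp3 (Auer et al., 2002). Against a patient receiver the two differ. Exp3 divides each reward by the probability of the message that produced it, so unused messages are re-evaluated as quickly, on average, as the one in use.

Fix a horizon $T$. The *Exp3 sender* starts from a zero table and adds $u_t/\mu_t(x_t,m_t)$ to the entry $(x_t,m_t)$ in each period $t=1,\dots,T$. It chooses messages by (2), with constant parameters $\varepsilon_T,\tau_T$ that satisfy

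$$
\varepsilon_T\to0,\qquad \tau_T/T\to0,\qquad \inf_T\varepsilon_T\tau_T>0 .
$$

Following Braverman et al. (2018), we also consider a wider class. Say that $m$ *trails by $\gamma$* in state $x$ and period $t$ if

$$
\sum_{i<t}u(x,y_i(m))\le\max_{m'}\sum_{i<t}u(x,y_i(m'))-\gamma T .
$$

A sender is *mean-based* if, for each $\gamma>0$, the probability that it sends such a message tends to zero as $T\to\infty$, uniformly over states, periods and deterministic schedules. The Exp3 sender is mean-based. Let $\bar f_T=\frac1T\sum_{t\le T}f_t$.

**Definition 3.** A rule $g$ is *incentive compatible* if $u(x,g(x))\ge u(x,g(x'))$ for all $x,x'$. A rule $f$ is *payoff compatible* if some incentive-compatible $g$ satisfies $u(x,f(x))=u(x,g(x))$ for all $x$.

**Theorem 3.**

1. *Suppose that no state is indifferent and no two states rank lotteries in the same way. Let $f$ be payoff compatible and $\delta>0$. If $|M|$ is large enough, there are deterministic schedules, one for each $T$, that give $\limsup_T\|\bar f_T-f\|\le\delta$ against every mean-based sender.*
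2. *In any finite game, every limit point of $\bar f_T$ against the Exp3 sender is payoff compatible. This holds for every $M$ and all receiver strategies, even ones that observe the entire past.*

Under the assumptions of part 1, the receiver's best limiting payoff against Exp3, as the vocabulary grows, is therefore the value of a linear program in $(f,g)$.

In the quadratic model, full revelation is payoff compatible: let $g(x)$ put equal weight on $x$ and $x+2b$. Then $u(x,g(x'))=-(x-x')^2-b^2$. So with enough messages Exp3 can also be taught to reveal the state.

For a contrast, take two equally likely states, $A=X$ and $u(x,a)=\mathbf 1\{a=x\}$, and let the receiver earn $1-u$. Incentive compatibility forces the sender's two payoffs to sum to at least one. Against Exp3 the receiver thus earns at most $1/2$ in the limit, which she can get without advice. Against Q-learning, Theorem 1 gives her almost $1$.

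## 8 Conclusion

When exploration and temperature are small and step sizes vanish, a Q-learning sender does not protect its private information from a patient receiver, outside the degenerate cases of Definition 2. In the quadratic model both sides gain from this, and one user can bring it about. When interests are opposed, the sender can lose almost everything. Importance weighting keeps the sender's payoffs consistent with incentive compatibility, although the actions taken need not be.

Our results are asymptotic. They give no bound on how long teaching takes, and the schedules require knowledge of the game and, for Q-learning, of the algorithm's parameters. It remains open how much a receiver can achieve if she must learn these as well, and what she can obtain from Exp3 with a small vocabulary.

## References

Abreu, D., and H. Matsushima (1992). Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60.

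Arslantas, Y., E. Yuceel, and M. O. Sayin (2024). Strategizing against Q-learners: A control-theoretical approach. arXiv:2403.08906.

Asker, J., C. Fershtman, and A. Pakes (2022). Artificial intelligence, algorithm design, and pricing. *AEA Papers and Proceedings* 112.

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

Banchio, M., and G. Mantegazza (2022). Artificial intelligence and spontaneous collusion. Working paper.

Borkar, V. (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press.

Braverman, M., J. Mao, J. Schneider, and S. M. Weinberg (2018). Selling to a no-regret buyer. *EC*.

Calvano, E., C. Possnig, and J. Tolvanen (2026). The algorithmic advantage: How reinforcement learning generates rich communication. arXiv:2602.12035.

Condorelli, D., and M. Furlan (2023). Cheap talking algorithms. Working paper.

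Crawford, V., and J. Sobel (1982). Strategic information transmission. *Econometrica* 50.

Deng, Y., J. Schneider, and B. Sivan (2019). Strategizing against no-regret learners. *NeurIPS*.

Denrell, J., and J. March (2001). Adaptation as information restriction: The hot stove effect. *Organization Science* 12.

Goltsman, M., J. Hörner, G. Pavlov, and F. Squintani (2009). Mediation, arbitration and negotiation. *Journal of Economic Theory* 144.

Hardt, M., E. Mazumdar, C. Mendler-Dünner, and T. Zrnic (2023). Algorithmic collective action in machine learning. *ICML*.

Mansour, Y., M. Mohri, J. Schneider, and B. Sivan (2022). Strategizing against learners in Bayesian games. *COLT*.

Renault, J., E. Solan, and N. Vieille (2013). Dynamic sender–receiver games. *Journal of Economic Theory* 148.

Sarin, R., and F. Vahid (1999). Payoff assessments without probabilities: A simple dynamic model of choice. *Games and Economic Behavior* 28.

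Tsitsiklis, J. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16.

Xu, Y., B. Kumar, and J. Abernethy (2021). Observation-free attacks on stochastic bandits. *NeurIPS*.

Zhang, X., Y. Ma, A. Singla, and X. Zhu (2020). Adaptive reward-poisoning attacks against reinforcement learning. *ICML*.

## Appendix A: Proofs

Let $\underline p=\min_xp_x$. We use throughout that two Lipschitz functions have the same derivative almost everywhere on the set where they agree.

### A.1 Proof of Proposition 1

**Lemma 1.** *Let finitely many Lipschitz functions satisfy $\dot e_i\le\gamma_i(\beta d-e_i)$, where $\gamma_i(s)\ge0$ and $d=\max\{0,\max_ie_i\}$. Then $d$ is non-increasing. Over any interval on which $\int\gamma_i\ge1$ for all $i$, it is multiplied by at most $\beta+(1-\beta)\exp(-1)<1$.*

*Proof.* Where $d>0$, almost everywhere $\dot d=\dot e_i\le0$ for a maximizing $i$. Hence $\dot e_i\le\gamma_i(\beta d_0-e_i)$, where $d_0$ is the value of $d$ at the start of the interval. Integrating gives $e_i\le\beta d_0+(1-\beta)d_0\exp(-\int\gamma_i)$. ∎

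Along mean or greedy paths, with $\gamma=p_x\mu$ or $\gamma=p_x\lambda$, the lemma applies in three ways.

- **(a)** If $r(x,x)\ge h_x(v)$ for all $x$, it applies to $e_x=v_x-Q(x,x)$, because $W(Q)\ge\sum_zp_zv_z-d$.
- **(b)** If $r(x,m)\le h_x(v)$ for all $x,m$, it applies to $e_{x,m}=Q(x,m)-v_x$, because $W(Q)\le\sum_zp_zv_z+d$.
- **(c)** If all brackets in (3) vanish at $Q^*$ under a fixed menu, it applies to the entries of $\pm(Q-Q^*)$.

On mean paths $\gamma\ge\underline p\,\varepsilon/|M|$, so in each case $d\to0$ uniformly over starting points in $\mathcal Q$.

**Lemma 2.** *Suppose a lesson takes every greedy path from a compact set $B\subseteq\mathcal Q$ into a set $B'$, and let $\kappa>0$. For all small $\varepsilon,\tau$, it takes every mean path from $B$ to within $\kappa$ of $B'$.*

*Proof.* Otherwise take offending mean paths $Q^n$ with $(\varepsilon^n,\tau^n)\to0$. They are $\Lambda$-Lipschitz. Along a subsequence $Q^n\to Q$ uniformly, while $\mu^n\to\lambda$ and $\mu^nr^n\to\rho$ weakly in $L^2$. Linear inequalities pass to weak limits. So $\lambda(x,\cdot)$ is a probability vector and $\rho(x,m)\in\lambda(x,m)I(x,m)$ almost everywhere.

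Where $Q(x,m)<V_x(Q)$, we have $\mu^n(x,m)\to0$ pointwise, so $\lambda(x,m)=0$ almost everywhere on that set. Passing to the limit in the integral form of (3) shows that $Q$ is a greedy path from $B$. It ends in $B'$, a contradiction. ∎

**Lemma 3.** *Let a lesson be repeated under Assumption Q. Almost surely, $Q_t\in\mathcal Q$ for all large $t$. Moreover, the largest distance during the $n$th repetition between $Q_t$ and the mean path started from the first table of that repetition tends to zero.*

*Proof.* Define $Q^\pm_t$ by (1), with the same initial table, states, messages and shocks, but with $\pm U$ in place of $u(x_t,a_t)$. The update is monotone, so $Q_t^-\le Q_t\le Q_t^+$.

Each pair $(x,m)$ is visited with conditional probability bounded away from zero. The step sizes at its visits therefore have an infinite sum almost surely, and they have a bounded sum of squares. Under these conditions, discounted Q-learning with finite-variance rewards converges almost surely to the optimal table (Tsitsiklis, 1994). Thus $Q_t^\pm\to\pm U/(1-\beta)$, which gives the first claim.

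Write $Q_{t+1}=Q_t+\alpha_tY_t$, and let $\mathcal H_t$ be the history before $x_t$ is drawn. Given $\mathcal H_t$, the table $Q_t$ depends on $x_t$ through (1), but by at most $2\alpha_{t-1}\|Q_{t-1}\|\to0$. Since $(\varepsilon_t,\tau_t)$ converges, $\mathbb E[Y_t\mid\mathcal H_t]$ differs by $o(1)$ from the right side of (3) at $Q_t$ and time $s_t$.

The variable $Y_t$ is $\mathcal H_{t+2}$-measurable. So the even and the odd terms of $\sum_t\alpha_t(Y_t-\mathbb E[Y_t\mid\mathcal H_t])$ each form a martingale. Their conditional variances are almost surely summable, and the series converges.

The iterates are thus an Euler scheme for (3) whose accumulated error over one repetition tends to zero. The vector field is Lipschitz on $\mathcal Q$ under each of the finitely many responses. Gronwall's inequality gives the second claim, as in Borkar (2008, Chapter 2). ∎

*Proof of the proposition.* By Lemma 2, for small $\varepsilon,\tau$ the two lessons in condition 3 take mean paths into $S(v-2\kappa,v)$.

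Start a mean path in that set and use the target. By (a), the diagonal stays at or above $v$. While $Q(x,m)\le v_x-\kappa$ for $m\ne x$, we have $\mu(x,m)\le\zeta$, so this entry rises at speed at most $\Lambda\zeta$. The path therefore stays in $S(v-\kappa,v)$ for a time $H=\kappa/(\Lambda\zeta)$.

Form one long lesson. Begin with the lesson in condition 2 and the lesson for $B_0$. Then use $n$ times the following pair: the target for time $H$, followed by the lesson for $S(v-\kappa,v)$. The length $L$ of this last lesson does not depend on $\varepsilon,\tau$. For large $n$, the share of time not spent on the target is at most $\zeta+L\Lambda\zeta/\kappa$.

Since $s_0$ is uniform, this share bounds the probability that the target is not used in period $t$. By Lemma 3, almost surely $\mu_t(x,m)\le\zeta+o(1)$ for all $m\neq x$ along the periods in which it is used. ∎

### A.2 Proof of Theorem 1

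Until the converse, assume that there are no indifferent states and no twins. Define

$$
\mathcal R=\{v:\ \min_au(x,a)<h_x(v)<\max_au(x,a)\text{ for all }x\}.
$$

This set is nonempty, open and convex. For $v\in\mathcal R$, a *holding menu* for $v$ is any menu with $u(x,y(x))=h_x(v)$ for all $x$.

**Lemma 4.** *Let $v,v'\in\mathcal R$ with $v,v'>F$, and let $\delta>0$. Some lesson takes every greedy path from $S(F,v)$ to a table with the same off-diagonal entries and a diagonal within $\delta$ of $v'$.*

*Proof.* Use a holding menu for some $w\in\mathcal R$. While the diagonal exceeds $F$, the off-diagonal entries are constant and $\lambda(x,x)=1$. Lemma 1 then applies to $\pm(Q(x,x)-w_x)$. So the distance from the diagonal to $w$ does not increase, and it decays at a uniform exponential rate.

First take $w=v$. By (a) the diagonal stays at or above $v>F$, so it converges to $v$. Now choose $\delta'\in(0,\delta]$ such that $w-2\delta'>F$ on the whole segment from $v$ to $v'$. Move $w$ along this segment in steps of size at most $\delta'$. Before each step, wait long enough for the diagonal to be within $\delta'$ of $w$. It then always stays within $2\delta'$ of $w$, and so above $F$. ∎

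Fix a set $B\subseteq\mathcal Q$. Call $F\in\mathcal R$ *reachable* if some lesson takes all greedy paths from $B$ into $S(F,v)$ for some $v\in\mathcal R$ with $v>F$. By Lemma 4 and the openness of $\mathcal R$, if $F$ is reachable then so is every $F'\ge F$ in $\mathcal R$.

**Lemma 5.** *If one point of $\mathcal R$ is reachable, then all are.*

*Proof.* Let $\mathcal C\subset\mathcal R$ be compact, and let $\mathbf 1_x$ be the $x$th unit vector. We find $d>0$ such that, whenever $F\in\mathcal C$ is reachable, so is $F-d\mathbf 1_x$ for each $x$.

Choose $D\in(0,U]$ such that every $w$ within $3D$ of $\mathcal C$ satisfies

$$
\min_au(z,a)+D\le h_z(w)\le\max_au(z,a)-D\quad\text{for all }z. \tag{5}
$$

Choose $s_1,s_2>0$ with $\Lambda(s_1+s_2)\le D/2$ and $\underline pDs_2\ge\Lambda s_1$. Put $d=\underline pDs_1/(2|M|)$, so that $d\le D/4$.

By Lemma 4 we can arrange that the ceiling is $F$ and that

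$$
Q(x,x)\in(F_x,F_x+d],\qquad Q(z,z)\in[F_z+\tfrac32D,\ F_z+\tfrac52D]\quad\text{for }z\ne x.
$$

For time $s_1$, answer every message with a worst action for state $x$. For a further time $s_2$, answer message $x$ with a best action for state $x$, and all other messages as before.

No entry moves by more than $D/2$ during these two phases. For $z\neq x$, therefore, $Q(z,z)\ge F_z+D$ throughout, and the rest of row $z$ is constant. Also, $V(Q)$ stays within $3D$ of $F$. At a maximal entry of row $x$, the bracket in (3) equals $u(x,y(m))-h_x(V(Q))$. By (5), it is at most $-D$ under the worst action and at least $D$ under the best.

*First phase.* All entries of row $x$ are non-increasing, and so is $V_x$. An entry is constant while it is below $V_x$, so an entry that is maximal remains maximal. In particular $Q(x,x)=V_x$ throughout, and no entry falls by more than $V_x$ does. The row sum falls at rate at least $p_xD$, so $V_x$ falls by at least $p_xDs_1/|M|\ge2d$. Its final value $V^*$ satisfies

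$$
F_x-\Lambda s_1\le V^*\le F_x-d.
$$

*Second phase.* Now $Q(x,x)$ is non-decreasing and the other entries of the row are non-increasing. Those below $V^*$ are not maximal, and hence constant. Those that start at $V^*$ cannot fall either, since they are constant whenever they are below $V^*$. Their brackets are nonzero when they are maximal, so $\lambda(x,m)=0$ almost everywhere for $m\neq x$. Thus $\lambda(x,x)=1$, and $Q(x,x)$ ends at or above $V^*+p_xDs_2\ge F_x$.

The final table lies in $S\big(F-d\mathbf 1_x,\ F+D\sum_{z\ne x}\mathbf 1_z\big)$. So $F-d\mathbf 1_x$ is reachable, and the same holds with any smaller positive $d$.

To finish, join a reachable point to any other point of $\mathcal R$ by a segment. Let $\mathcal C\subset\mathcal R$ be a closed neighborhood of the segment, and take $d$ smaller than its radius. If $F$ on the segment is reachable, lowering each coordinate in turn shows that $F-d$ is reachable. So is every point of the segment within $d$ of $F$. Finitely many steps cover the segment. ∎

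It remains to make one ceiling reachable from an arbitrary table. We first solve the problem in the system that describes differences of order $\tau$.

**Lemma 6.** *Let $n_x\ne0$ be real numbers such that the pairs $(n_x,p_x)$ are distinct, and let $L>0$. There are $z\in\mathbb R^M$ and a piecewise constant control $\sigma_s\in\{-1,0,1\}^M$ of finite length such that the solution of*

$$
\dot Z(x,m)=p_xn_x\sigma_s(m)\frac{e^{Z(x,m)}}{\sum_{m'}e^{Z(x,m')}},\qquad Z_0(x,m)=n_xz_m, \tag{6}
$$

*ends with $Z(x,x)>Z(x,m)+L$ for all $x$ and $m\ne x$.*

*Proof.* Call a state positive or negative according to the sign of $n_x$. Let $\ell$ be large, and put $T_x=e^{|n_x|\ell}/(p_x|n_x|)$. All asymptotic notation in this proof refers to $\ell\to\infty$.

List the positive states, if there are any, as $x_1,\dots,x_k$ by increasing $|n_x|$, breaking ties by decreasing $p_x$. There is a fixed $\rho>1$ with $T_{x_{i+1}}\ge\rho^2T_{x_i}$ for all large $\ell$. Set $z_{x_k}=2\ell$ and $z_{x_i}=\ell$ for $i<k$. In step $i=1,\dots,k-1$, use $\sigma(x_i)=1$, with all other controls zero, for time $\rho T_{x_i}$. Afterwards treat the negative states in the same way, reversing the signs of $z$ and $\sigma$. Set $z_m=0$ for $m\notin X$.

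In a step for message $m$, only column $m$ moves. Let $G$ be the log-odds of $m$ in row $x$. The fraction in (6) is $1/(1+e^{-G})$, so

$$
\frac{d}{ds}\big(G-e^{-G}\big)=p_xn_x\sigma(m). \tag{7}
$$

Consider the row of a positive state $x=x_j$, and write $n=n_x$. The entry $Z(x,x_k)$ never moves. Call $e^{Z(x,m)-Z(x,x_k)}$ the *weight* of $m$. Initially it is $e^{-n\ell}$ for $x_1,\dots,x_{k-1}$, and smaller for all other $m\neq x_k$. Steps for messages of the opposite sign only lower weights in this row.

Suppose that before step $i\le j$ all weights other than that of $x_k$ are $O(e^{-n\ell})$. Message $x_i$ still has weight exactly $e^{-n\ell}$, so $G-e^{-G}=-(1+o(1))e^{n\ell}$. By (7), the step adds $\rho e^{n\ell}T_{x_i}/T_x$ to this quantity.

- If $i<j$, it adds at most $e^{n\ell}/\rho$. Since $G\ge-n\ell-o(1)$, the step ends with $e^{-G}\ge(1-1/\rho-o(1))e^{n\ell}$. The weight of $x_i$ remains $O(e^{-n\ell})$, and the induction continues.
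- If $i=j<k$, the step ends with $G\ge(\rho-1-o(1))e^{n\ell}$. So $Z(x,x)$ leads its row by at least this amount. The remaining steps take time $e^{O(\ell)}$, and an entry that trails by $\Delta$ moves at speed at most $ne^{-\Delta}$. The lead therefore falls by at most $1$ for large $\ell$.

If $j=k$, only the first case occurs, and the final lead is $n\ell-O(1)$. Negative rows are symmetric. All leads tend to infinity with $\ell$. ∎

**Lemma 7.** *There are $F^0,w^0\in\mathcal R$ with $w^0>F^0$ such that, for all small $\varepsilon,\tau$, some lesson takes every mean path from $\mathcal Q$ into $S(F^0,w^0)$.*

*Proof.* Let $c$ be the uniform lottery on $A$, and define $v^c\in\mathcal R$ by $h_x(v^c)=u(x,c)$. Choose $\xi\in\mathbb R^A$ with zero sum such that $c\pm\xi$ are lotteries, and let $n_x=\sum_a\xi(a)u(x,a)$. By avoiding finitely many proper subspaces, we can ensure that $n_x\neq0$ for all $x$, and that $n_x\ne n_{x'}$ whenever $u(x,\cdot)-u(x',\cdot)$ is not constant. As there are no twins, the pairs $(n_x,p_x)$ are distinct.

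Fix $\rho_0>0$ with $v^c+\rho_0\in\mathcal R$, and put

$$
a_0=(1-\beta)\rho_0,\qquad s_3=\frac{a_0}{8\Lambda},\qquad \gamma=\frac{\underline p\,a_0}{4}.
$$

Choose $L$ large and $\varepsilon$ small, so that $|M|(\varepsilon+e^{-L})\le1/2$ and $\Lambda(\varepsilon+e^{-L})\le\gamma/4$. Take $z$ and $\sigma$ from Lemma 6 for this $L$. The lesson has three parts.

*First part.* Use the menu $y(m)=c+\tau z_m\xi$, which is feasible for small $\tau$. All brackets vanish at

$$
Q^*(x,m)=v^c_x+\tau(n_xz_m+\omega),\qquad \omega=\frac{\beta}{1-\beta}\sum_xp_x\max_mn_xz_m .
$$

By (c), a long enough phase brings every mean path to within $\tau^2$ of $Q^*$.

*Second part.* Use the menus $y(m)=c+\sigma(m)\xi$, with the durations of Lemma 6 multiplied by $\tau$. Let $Z(x,m)=(Q(x,m)-v_x^c)/\tau-\omega$, and measure time in units of $\tau$. The bracket in (3) is $n_x\sigma(m)+O(\tau(1+\|Z\|))$. As $(\varepsilon,\tau)\to0$, the equation for $Z$ thus converges to (6), uniformly on bounded sets, and so does the initial condition. For small $\varepsilon,\tau$, this part ends with each diagonal entry leading its row by more than $L\tau$, and with all entries of row $x$ within $O(\tau)$ of $v_x^c$.

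*Third part.* Use a holding menu for $v^c+\rho_0$ for time $s_3$. For small $\tau$, all entries of row $x$ stay within $a_0/4$ of $v^c_x$. The diagonal brackets are then at least $a_0/2$. While the leads exceed $L\tau$, we have $\mu(x,m)\le\varepsilon+e^{-L}$ for $m\ne x$. So diagonal entries rise at speed at least $\gamma$, and the others at speed at most $\gamma/4$. The leads therefore never shrink.

For small $\tau$ the path ends in $S(F^0,w^0)$, where $F^0=v^c+\gamma s_3/2$ and $w^0=v^c+3\gamma s_3/4$. Both points lie in $\mathcal R$, because $a_0\le2U\le\Lambda$ gives $\gamma s_3\le\rho_0$. ∎

*Parts 1 and 2.* Let $f$ be as in part 2, and define $v^f\in\mathcal R$ by $h_x(v^f)=u(x,f(x))$. Choose $\kappa>0$ with $v^f-5\kappa\in\mathcal R$. We apply Proposition 1 with $v=v^f-2\kappa$, $B_0=S(F^0,w^0)$, and a target menu with $y(x)=f(x)$ for $x\in X$.

Condition 1 holds because $h(v)\le h(v^f)$. Condition 2 is Lemma 7. From each of $B_0$ and $S(v-\kappa,v)$, one ceiling is reachable by the empty lesson. Lemma 5 then makes $v-3\kappa$ reachable, and Lemma 4 brings the diagonal to within $\kappa$ of $v^f$. This is condition 3.

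Hence, with limiting probability at least $1-2C\zeta$, the target is used and $m_t=x_t$. In that event $a_t$ is drawn from $f(x_t)$. So $\limsup_t\|f_t-f\|\le2C\zeta/\underline p$, which proves part 2. For part 1, apply part 2 to $(1-\delta/2)f+(\delta/2)c$, taking $\delta<1$.

*Part 3.* Let $\beta=0$, so that $Q_t$ is independent of $x_t$ and each row is updated without reference to the others.

If $x,x'$ are twins, let their initial rows differ by the same constant as their payoffs. Given the schedule, the two rows then have the same law in every period, up to that constant. So $f_t(x)=f_t(x')$.

If $x$ is indifferent, let its initial row be constant. By symmetry among messages, its message is uniform and independent of the schedule. Then $f_t(x)=|M|^{-1}\sum_m\mathbb Ey_t(m)\ge f_t(x')/|M|$ for any $x'\ne x$.

In either case, a rule that assigns different sure actions to $x$ and $x'$ is not teachable. ∎

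### A.3 Proof of Theorem 2

Put $D=(1+|b|)^2$ and $D'=D/(1-\beta)$. Every action in $[0,1]$ gives the sender a payoff in $[-D,0]$. Define

$$
L=D'+6,\qquad \Gamma=L+D'+2,\qquad H=\Gamma(K-1)^2/\theta,\qquad k_0=H^2+2|b|H+H .
$$

For $k\ge k_0$, let the patient receiver answer $m$ with a symmetric two-point lottery that has mean $Hm$ and second moment $Hm^2+2bHm+k$. The choice of $k_0$ makes the variance nonnegative. The sender's expected payoff from this lottery is

$$
-(x+b)^2+Hx^2-H(x-m)^2-k .
$$

Myopic actions lie in $[0,1]$. So the mean reward across all receivers satisfies

$$
r(x,m)\in\theta\big[Hx^2-H(x-m)^2-k\big]+[-D,0].
$$

Define $q$ by $h_x(q)=\theta(Hx^2-k_0)\le0$. Call the response with $k=k_0$ *mild*. Under it,

$$
h_x(q-D')\le r(x,x)\le h_x(q),\qquad r(x,m)\le h_x(q)-\Gamma\quad\text{for }m\ne x. \tag{8}
$$

Call the response with $k=k_0+(1-\beta)L/\theta$ *harsh*. It satisfies (8) with $q-L$ in place of $q$. The target is the response in which everyone follows (4). We check Proposition 1 with

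$$
\kappa=1,\qquad v=q-D'-2,\qquad B_0=\{Q\in\mathcal Q:\ Q(x,x)\ge q_x-L-D'-1\text{ for all }x\}.
$$

Under the target, $r(x,x)\ge-D\ge h_x(v)$, which is condition 1. By (a), a long harsh phase takes every mean path into $B_0$, which is condition 2. Since $S(v-1,v)\subseteq B_0$, it suffices to check condition 3 from $B_0$. By (a), greedy paths stay in $B_0$ under both the harsh and the mild response.

*Harsh phase.* Let $E=\max_{x,m}(Q(x,m)-q_x+L)$. At almost every time with $E>0$, take a row $x$ that attains this maximum. All its maximal entries have derivative $\dot E$, and their brackets are at most $-(1-\beta)E$. Summing over these entries gives $\dot E\le-(1-\beta)E/K^2$. After a fixed time, therefore, every entry satisfies

$$
Q(x,m)\le q_x-L+1=v_x-3 .
$$

*Mild phase.* By (b), $Q(x,m)\le q_x$ throughout. A maximal off-diagonal entry is at least $q_x-L-D'-1$, because the path is in $B_0$. By (8), its bracket is at most $-\Gamma+L+D'+1=-1$. So off-diagonal entries never rise.

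Moreover, these entries stay in an interval of length $\Lambda$, so $\int p_x\lambda(x,m)\,ds\le\Lambda$ over the whole phase for $m\ne x$. It follows that $\int p_x\lambda(x,x)\,ds\ge1$ on every interval of length $K(1+K\Lambda)$. By (a) and (8), after a fixed time the diagonal is at least $q-D'-1=v+1$. The path is then in $S(v-3,v+1)$, which is condition 3.

On the event in Proposition 1, the action (4) is within $O(\zeta)$ of the message, and the message is truthful with probability $1-O(\zeta)$. The complement has limiting probability $O(\zeta)$. All actions are bounded independently of $\varepsilon$ and $\tau$, so the theorem follows. ∎

### A.4 Proof of Theorem 3

*Part 1.* Let $e_x\in\mathbb R^A$ be the vector $u(x,\cdot)$, centered to have zero sum and scaled to Euclidean length one. By assumption these vectors exist and are distinct. With $c$ the uniform lottery and $\rho>0$ small, the rule $x\mapsto c+\rho e_x$ has full support. It is strictly incentive compatible, because $e_x\cdot e_{x'}<1$ for $x'\neq x$. Separating lotteries of this kind are standard in virtual implementation (Abreu and Matsushima, 1992).

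Mix both $f$ and its incentive-compatible counterpart $g$ with this rule, using the same small weight. At a cost of at most $\delta/2$, we may then assume that $g$ has full support and that, for some $\Delta>0$,

$$
u(x,f(x))=u(x,g(x))=:\bar u_x,\qquad u(x,g(x'))\le \bar u_x-2\Delta\quad\text{for }x'\ne x.
$$

Take $N$ so large that each

$$
\hat g(x)=g(x)+\frac{g(x)-f(x)}{N+1}
$$

is a full-support lottery. Take $\rho'>0$ so small that $\hat g(x)\pm\rho'e_x$ are lotteries. Let $|M|\ge KN$, and label $KN$ of the messages as $(x,i)$, with $x\in X$ and $i=1,\dots,N$. Any other message is always answered with $\frac1K\sum_xg(x)$, which gives state $x$ at most $\bar u_x-\Delta$.

Split $[0,1]$ into $n$ equal rounds, and each round into equal slots $0,\dots,N+1$. Answer message $(x,i)$ with

- $\hat g(x)+\rho'e_x$ in slot $i-1$;
- $f(x)$ in slot $i$;
- $\hat g(x)-\rho'e_x$ in slot $i+1$;
- $\hat g(x)$ in all other slots.

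Period $t$ uses the menu for time $t/T$.

Consider state $x$, and the payoff from $(x,i)$ accumulated up to time $s$, minus $s\bar u_x$. In each round this quantity rises from zero during slot $i-1$, is constant during slot $i$, and returns to zero during slot $i+1$. Its peak is the same for all $i$. So in the interior of slot $i\in\{1,\dots,N\}$, message $(x,i)$ is strictly ahead of every $(x,j)$ with $j\ne i$.

The lotteries for $(x',j)$ average to $g(x')$ over each round. Thus any message not labeled by $x$ has accumulated at most $s(\bar u_x-\Delta)+2U/n$ in state $x$. For $s>2U/(n\Delta)$ in the interior of slot $i$, the unique leader in state $x$ is therefore $(x,i)$, and it is answered with $f(x)$.

The discrete sums divided by $T$ converge uniformly to these integrals. At every such time $s$, a mean-based sender chooses the leader with probability tending to one. Bounded convergence gives

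$$
\limsup_T\|\bar f_T-f\|\le\frac2{N+2}+\frac{2U}{n\Delta},
$$

which is at most $\delta/2$ for large $N$ and $n$.

*Part 2.* Let $y_t(m)$ be the law of $a_t$ given the past and $m_t=m$, and let $\bar y=\frac1T\sum_ty_t$. Fix $x$. The increment $\hat r_t(m)$ of entry $(x,m)$ has conditional mean $p_xu(x,y_t(m))$ and conditional second moment $O(1/\varepsilon_T)$. Our assumptions imply $\varepsilon_TT\to\infty$. So, uniformly in $t\le T+1$ and in the receiver's strategy,

$$
\mathbb E\Big|Q_t(x,m)-p_x\sum_{i<t}u(x,y_i(m))\Big|=O\big(\sqrt{T/\varepsilon_T}\big)=o(T). \tag{9}
$$

Together with $\tau_T=o(T)$ and $\varepsilon_T\to0$, this also shows that the Exp3 sender is mean-based.

Let $\Phi_t=\tau_T\log\sum_m\exp(Q_t(x,m)/\tau_T)$, and let $\pi_t$ be the softmax part of $\mu_t(x,\cdot)$. Define

$$
R_t=\Phi_{t+1}-\Phi_t-\sum_m\pi_t(m)\hat r_t(m).
$$

By convexity $R_t\ge0$. We claim that $\mathbb ER_t\to0$ uniformly. Fix a bound $J$.

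On $\{|u_t|\le J\}$, the ratio $|\hat r_t(m)|/\tau_T\le J|M|/(\varepsilon_T\tau_T)$ is bounded. Using $\log(1+w)\le w$ and a second-order bound on the exponential gives $R_t\le C_J\sum_m\pi_t(m)\hat r_t(m)^2/\tau_T$. The expectation on this event is at most $C_JJ^2|M|/((1-\varepsilon_T)\tau_T)$, which vanishes because $\tau_T\to\infty$.

On $\{|u_t|>J\}$, use $R_t\le2\sum_m|\hat r_t(m)|$. The expectation on this event is at most

$$
2|M|\,\mathbb E\big[(U+|\eta_t|)\mathbf 1\{U+|\eta_t|>J\}\big],
$$

which is small for large $J$. This proves the claim.

Summing over $t$, and using that $\pi_t$ and $\mu_t(x,\cdot)$ differ by $O(\varepsilon_T)$, we get

$$
\mathbb E[\Phi_{T+1}-\Phi_1]=p_xT\,u(x,\bar f_T(x))+o(T).
$$

On the other hand, $\Phi_{T+1}-\Phi_1=\max_mQ_{T+1}(x,m)+O(\tau_T)$. With (9), this gives

$$
u(x,\bar f_T(x))=\mathbb E\max_mu(x,\bar y(m))+o(1). \tag{10}
$$

Let $m^*(x)$ be a maximizer in (10), and put $g_T(x)=\mathbb E\,\bar y(m^*(x))$. The rule $x\mapsto\bar y(m^*(x))$ is incentive compatible for each realization, so $g_T$ is incentive compatible. By (10), its payoffs differ from those of $\bar f_T$ by $o(1)$. The set of incentive-compatible rules is compact, so every limit point of $\bar f_T$ is payoff compatible. ∎
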